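\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cert}{\operatorname{Cert}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hL}{\hat{L}}
\newcommand{\one}{\mathbf{1}}

\title{Every Stochastic Kernel Is a PAC-Bayes Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner that turns a sample into a distribution over hypotheses, and ask what it costs to use that distribution as the prior of a PAC-Bayes bound evaluated on the same data. Existing answers require the learner to be stable. We show that no assumption on the learner is needed. For a prior trained on all but $m$ of $n$ i.i.d.\ examples, Catoni's bound with parameter at most $m/(4n)$ holds on the whole sample, with its usual constants, after adding one observable term. This term is the logarithm of a trace, which counts the hypotheses that the learner returns when the sample is tilted in their favour.

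The new term competes with oracle priors, which may depend on the unknown distribution and on a ghost sample. It certifies a generalization gap of order $\sqrt{K/n}+K/m$, where $K$ is the sum of the KL term, $\log(1/\delta)$, and the R\'enyi divergence from the learner to the best oracle prior. Thus the unobservable bounds based on Sibson's mutual information become empirical, for every learner, with $\sqrt{nK}$ spare examples. This number is optimal when $K$ is of order $\log(1/\delta)$. For linear predictors trained with the square loss or another smooth convex loss, the trace becomes a determinant and gives a distribution-free, finite-sample form of Takeuchi's criterion.
\end{abstract}

\section{Introduction}

A learner observes examples $S=(Z_1,\dots,Z_n)$, drawn independently from an unknown distribution $P$ on $\cZ$, and returns a distribution $Q$ over a hypothesis space $\cH$. Both spaces are standard Borel. For a measurable loss $\ell:\cH\times\cZ\to[0,1]$, let $L(h)=\E\,\ell(h,Z_1)$ and $\hL_S(h)=\frac1n\sum_{i}\ell(h,Z_i)$. We write $Q[\,\cdot\,]$ for the average under $Q$. A \emph{risk certificate} is an upper bound on $Q[L]$ that can be evaluated without knowing $P$, and that is correct with probability $1-\delta$ whatever $P$ may be.

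PAC-Bayes analysis produces certificates by comparing $Q$ with a prior $Q^0$. Fix $\lambda>0$ and put
\[
M(h)=\E\,e^{-\lambda\ell(h,Z_1)},\qquad f_S(h)=-n\log M(h)-\lambda n\hL_S(h).
\]
If $Q^0$ does not depend on the data, then with probability $1-\delta$ every $Q$ satisfies $Q[f_S]\le\KL(Q\Vert Q^0)+\log(1/\delta)$. Since $M\le 1-(1-e^{-\lambda})L$, this contains the bound of \citet{catoni}. Hoeffding's lemma gives
\begin{equation}\label{eq:hoeffding}
f_S\ge\lambda n(L-\hL_S)-\lambda^2n/8,
\end{equation}
which leads to the more readable form
\begin{equation}\label{eq:classical}
Q[L]-Q[\hL_S]\le\frac\lambda8+\frac{\KL(Q\Vert Q^0)+\log(1/\delta)}{\lambda n}.
\end{equation}
The bound is useful only if the prior anticipates the posterior. There are two established ways to arrange this.

\paragraph{Oracle priors.}
The prior may depend on $P$ \citep{catoni,lever}. After symmetrization it may also depend on the unordered union of $S$ with a ghost sample \citep{catoni}. Optimizing such priors leads to bounds in terms of mutual information \citep{xu}, its conditional versions \citep{steinke} and, at high confidence, its R\'enyi versions \citep{esposito,viallard}. These bounds apply to all learners and adapt to $P$. They are not certificates, because evaluating them requires $P$ or the ghost sample.

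\paragraph{Priors as stochastic kernels.}
The prior may instead be a stochastic kernel, that is, a measurable map $s\mapsto Q^0_s$ from samples to distributions over $\cH$. \citet{rivasplata} showed that the PAC-Bayes inequality then remains valid after adding the logarithm of
\[
\xi(Q^0)=\E\,Q^0_S[e^{f_S}].
\]
They identified the remaining task as finding an upper bound on this exponential moment, possibly a data-dependent one. Data-dependent priors have been handled when they are Gibbs distributions, differentially private, or stable in a related sense \citep{dziugaite18,rivasplata,awasthi,maurer,lampert}. These are conditions on the behaviour of the kernel at samples that were not observed. For a general kernel the usual remedy is to split the data \citep{ambroladze,dziugaite21,perez}. If $m$ examples are withheld from the prior, then \eqref{eq:classical} is applied to those examples alone, and $n$ is replaced by $m$.

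This leaves two questions. Can an arbitrary kernel serve as a prior on its own training data, at a price that can be read from the sample? And can that price be as small as the bound given by an oracle prior? We answer both affirmatively, the second for R\'enyi divergences and up to constant factors. The answers use a small number of spare examples, and we show that spare examples cannot be avoided.

\section{Our Contributions}\label{s:contributions}

Let $n=k+m$ with $k,m\ge1$, and let $Q^0$ be any kernel from $\cZ^k$ to $\cH$. We write $Q^0_S$ for its value at $(Z_1,\dots,Z_k)$. The other $m$ examples are \emph{spare}. The empirical loss $\hL_S$ always uses all $n$ examples.

Independently of the data, draw the arrival times $T_1<T_2<\cdots$ of a Poisson process of rate one, and attach $T_i$ to $Z_i$. For hypotheses $h$ and $g$, give the examples the new times
\[
T_i\,e^{\lambda(\ell(g,Z_i)-\ell(h,Z_i))},\qquad i=1,\dots,n.
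\]
Let $I(h,g)$ list the indices of the $k$ smallest new times in increasing order, with ties broken by index. Examples on which $g$ beats $h$ move forward, so $Z_{I(h,g)}$ is a training set tilted in favour of $g$. Define the \emph{trace}
\begin{equation}\label{eq:trace}
\tau(h)=\sum_{I}Q^0_{Z_I}\bigl(\{g: I(h,g)=I\}\bigr),
\end{equation}
where $I$ ranges over ordered $k$-tuples of distinct indices in $\{1,\dots,n\}$. For countable $\cH$ this equals $\sum_gQ^0_{Z_{I(h,g)}}(\{g\})$, the trace of the Markov matrix $g\mapsto Q^0_{Z_{I(h,g)}}$. For a deterministic learner it is the number of hypotheses $g$ that are returned when the sample is tilted in favour of $g$. Nothing in \eqref{eq:trace} involves $P$ or an unobserved example.

Let $G=\{T_n\ge e^{2\lambda}T_k\}$. This event can be checked before looking at the data, and it fails with probability at most $e^{-m/6}$ when $m\ge4\lambda n$ (Lemma~\ref{lem:clock}). Our main result, Theorem~\ref{thm:main}, implies that with probability at least $1-\delta$, either $G$ fails or every $Q$ satisfies
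\begin{equation}\label{eq:main}
Q[L]-Q[\hL_S]\le\frac\lambda8+\frac{\KL(Q\Vert Q^0_S)+Q[\log\tau]+\log(1/\delta)}{\lambda n}.
\end{equation}
In the usual regime $\lambda\asymp n^{-1/2}$, the prior sees all but $O(\sqrt n)$ examples.

Several familiar cases can be read directly from \eqref{eq:trace}, because the sets in it partition $\cH$.
\begin{itemize}
\item A data-free prior has $\tau=1$, and we recover \eqref{eq:classical} exactly.
\item If $Q^0_{Z_I}\le e^{a}\pi$ for all $I$, then $\log\tau\le a$. Here $\pi$ is any probability measure, and it may depend on $P$ and on the data.
\item If $Q^0$ is permutation invariant and $\epsilon$-differentially private, the previous case applies with $\pi=Q^0_S$ and $a=\epsilon m$. With $\lambda=m/(4n)$ this adds $4\epsilon$ to \eqref{eq:classical}. For the Gibbs prior at inverse temperature $\gamma$ we may take $\epsilon=2\gamma/k$, which recovers the order obtained by \citet{rivasplata} and \citet{maurer}.
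\item For a zero-one loss, $\tau$ is at most the number of loss patterns of $\cH$ on $S$.
\end{itemize}

\subsection{A certificate that competes with oracle priors}

Let $Z_{n+1},\dots,Z_{2n}$ be a ghost sample. An \emph{oracle prior} $\pi$ is a distribution over $\cH$ that may depend on $P$, and also on $(Z_1,\dots,Z_{2n})$ through a permutation invariant kernel. For $\alpha>1$ let
\[
D_\alpha(\pi)=\frac1{\alpha-1}\log\E\,Q^0_S\Bigl[\Bigl(\frac{dQ^0_S}{d\pi}\Bigr)^{\alpha-1}\Bigr],
\]
with $D_\alpha(\pi)=\infty$ unless $Q^0_S\ll\pi$ almost surely. The infimum over those $\pi$ that depend only on $P$ is Sibson's mutual information of order $\alpha$ between the sample and a draw from $Q^0_S$. By the inequalities of Jensen and Markov, $\KL(Q^0_S\Vert\pi)\le D_2(\pi)+\log(1/\delta)$ with probability $1-\delta$. Someone who knew $\pi$ could therefore bound the gap of $Q^0_S$ by a multiple of $\sqrt{(D_2(\pi)+\log(1/\delta))/n}$.

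Theorem~\ref{thm:oracle} shows that $\log\tau$ is controlled by $D_\alpha(\pi)$, for every $\alpha>1$ and every oracle prior. Optimizing \eqref{eq:main} over a grid of values of $\lambda$ gives an observable bound $Q[L]\le Q[\hL_S]+\Cert(Q)$ that is valid for all $P$. For any $P$ and $\pi$, with high probability, every $Q$ satisfies (Corollary~\ref{cor:cert})
\begin{equation}\label{eq:oracle}
\Cert(Q)\le15\sqrt{\frac Kn}+\frac{24K}{m},\qquad K=\KL(Q\Vert Q^0_S)+D_2(\pi)+\log\frac1\delta .
\end{equation}
The certificate makes no reference to $\pi$, and the constants $15$ and $24$ appear only in this analysis of its size. Taking $Q=Q^0_S$, any learner has its oracle bound certified, up to a constant factor, once $m\ge\sqrt{nK}$. The learner may be deterministic and unstable.

For comparison, splitting the data gives the order $\sqrt{(\KL(Q\Vert Q^0_S)+\log(1/\delta))/m}$. When $D_2(\pi)$ does not dominate $K$, splitting needs $m\asymp n$ to reach the order $\sqrt{K/n}$, whereas \eqref{eq:oracle} needs a fraction $m/n$ no larger than the bound itself.

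When $D_2(\pi)$ is very large, splitting can be better, and the two methods can be combined. For $Q=Q^0_S$, the test set bound on the spare examples exceeds $Q[L]$ by $O(\sqrt{\log(1/\delta)/m})$. If $m\ge n^{2/3}\log^{1/3}(1/\delta)$, the geometric mean of $\sqrt{\log(1/\delta)/m}$ and $K/m$ is at most $\sqrt{K/n}$. With this single choice of $m$, the better of the two certificates has the oracle order for every learner and every $P$.

\subsection{A lower bound on the number of spare examples}

The term $K/m$ in \eqref{eq:oracle} cannot be removed. Proposition~\ref{prop:lower} exhibits a learner and a family of distributions under which the population and empirical losses are zero and $D_\alpha(\pi)\le\log2$. Under one of these distributions, every valid certificate, of PAC-Bayes form or not, is at least of order
\[
\min\Bigl\{1,\frac{\log(1/\delta)}{m}\Bigr\}
\]
with probability above one half, for $\delta\le1/32$. Without spare examples, therefore, even a learner that extracts one bit may admit no useful certificate. To reach the order $\sqrt{\log(1/\delta)/n}$ one needs $m\gtrsim\sqrt{n\log(1/\delta)}$, which is what \eqref{eq:oracle} uses.

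\subsection{A bound for linear prediction with a prior centred at the trained weights}\label{s:linear}

Evaluating \eqref{eq:trace} may take exponential time. If examples leave the training set gradually, however, the sum is replaced by a Jacobian, and for convex problems one fit is enough.

Let $Z=(X,Y)$ with $X\in\R^d$. The predictor is trained with a loss $c(h^\top x,y)$ that is $C^2$ in its first argument, with $c''\ge\kappa\ge0$. The square loss has $\kappa=1$, and the logistic loss has $\kappa=0$. The loss to be certified is $\ell(h,z)=\phi(h^\top x,y)\in[0,1]$, where $\phi$ is $C^1$ in its first argument and $|\phi'|\le b$. An example is a smoothly clipped square loss. The inputs, the labels and the training loss may all be unbounded. Some restriction on the certified loss is unavoidable in a distribution-free result \citep{bahadur}.

Fix $\rho,\mu>0$ and define
\[
w_i=\min\Bigl\{1,\frac{(\theta-\log T_i)_+}{\rho}\Bigr\},\qquad
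\hat h=\arg\min_h\ \sum_{i=1}^nw_i\,c(h^\top X_i,Y_i)+\frac\mu2\|h\|^2,
\]
where $\theta$ is chosen so that $\sum_iw_i=k$. Put $\sigma=\rho+2\lambda$, and define the ramp, the band and the core by
\[
R=\{i:0<w_i<1\},\quad B=\{i:|\log(T_i/T_k)|<\sigma\},\quad C=\{i:\log(T_i/T_k)\le-\sigma\}.
\]
Let $c_i'$ and $c_i''$ be the derivatives of $c$ at $(\hat h^\top X_i,Y_i)$. Let $a_i=c_i'X_i$, and let $\bar a$ be the average of the $a_i$ over $R$. Set
\begin{gather*}
H=\mu I+\sum_iw_ic_i''X_iX_i^\top,\qquad H_0=\mu I+\kappa\sum_{i\in C}X_iX_i^\top,\qquad \Sigma_B=\sum_{i\in B}X_iX_i^\top,\\
\Gamma(h)=\frac1\rho H^{-1}\sum_{i\in R}(a_i-\bar a)\nabla\ell(h,Z_i)^\top,\qquad
\nu=\frac b\rho\,\max_{i\in B}|c_i'|\ \bigl\|H_0^{-1/2}\Sigma_BH_0^{-1/2}\bigr\|_{\mathrm{op}}.
\end{gather*}
All of these are observable, and so is the event $\cE=\{T_n\ge e^\sigma T_k,\ \lambda\nu\le1/2\}$.

Theorem~\ref{thm:linear} shows that on $\cE$ a prior centred at $\hat h$ costs $-\log\det(I-\lambda\Gamma)$. In particular, take $\lambda=\sqrt{8\log(2/\delta)/n}$. For every $P$, with probability at least $1-\delta$, either $\cE$ fails or
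\begin{equation}\label{eq:tic}
\Bigl|L(\hat h)-\hL_S(\hat h)-\frac{\tr\Gamma(\hat h)}n\Bigr|\le\Bigl(1+\frac{4\nu^2d}{n}\Bigr)\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{equation}
The ramp contains about $\rho k$ examples, so $\tr\Gamma$ is the trace of an inverse Hessian times a gradient covariance. This is the correction of \citet{takeuchi}. When $\nu^2d=o(n)$, the right-hand side of \eqref{eq:tic} is asymptotically Hoeffding's bound for a fresh test set of size $n$.

For a sense of scale, consider the square loss with $\lambda\le\rho$ and $\rho$ small. The ratio $|B|/|C|$ is then of order $\rho$. If the average of $X_iX_i^\top$ over the band is dominated by a constant times its average over the core, then $\nu$ is at most of the order of $b$ times the largest residual in the band.

\section{Our PAC-Bayes theorem for arbitrary kernels}\label{s:theory}

The factor $e^{f_S(h)}$ is the likelihood ratio of a sample tilted in favour of $h$. The idea is to realize all these tilted samples, one for each $h$, inside a single random object.

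Let $\Pi$ be a Poisson process on $\cZ\times(0,\infty)$ with intensity $P(dz)\,du$. The \emph{$h$-time} of a point $(z,u)$ is $ue^{\lambda\ell(h,z)}$. For an ordered $n$-tuple $p=((z_i,u_i))_{i\le n}$ of distinct points of $\Pi$, write $z=(z_1,\dots,z_n)$, and write $t^h$ for its vector of $h$-times. We say that $p$ \emph{leads for $h$} if $t^h_1<\dots<t^h_n$ and every other point of $\Pi$ has $h$-time greater than $t^h_n$. At most one tuple leads for a given $h$. Let
\[
N(\Pi)=\sum_pQ^0_z\bigl(\{h:p\text{ leads for }h\}\bigr).
\]

\begin{theorem}[Trace formula and PAC-Bayes inequality]\label{thm:main}
For any $P$, any $\lambda>0$ and any kernel $Q^0$ from $\cZ^k$ to $\cH$, the following hold.
\begin{itemize}
\item[(i)] $\xi(Q^0)=\E\,N(\Pi)$.
\item[(ii)] $\E\bigl[\one_G\,Q^0_S[e^{f_S}/\tau]\bigr]\le1$, where $1/0=\infty$.
\item[(iii)] For any $\delta\in(0,1)$, with probability at least $1-\delta$, either $G$ fails or every $Q$ with $\KL(Q\Vert Q^0_S)<\infty$ satisfies
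\[
Q[f_S]\le\KL(Q\Vert Q^0_S)+Q[\log\tau]+\log(1/\delta).
\]
\end{itemize}
\end{theorem}

Part (i) expresses the exponential moment as an expected number of fixed points. Part (ii) says that this expectation, which depends on $P$, may be replaced by a count made on the observed sample. The standard facts used in the proof are stated in Appendix~\ref{app:facts}.

\begin{proof}
\emph{Step 1: an identity.} Let $\psi(z,t,h)\in[0,\infty]$ be measurable and unchanged when $t$ is multiplied by a positive scalar. With $T=(T_1,\dots,T_n)$, we claim that
\begin{equation}\label{eq:identity}
\E\sum_p\int\one\{p\text{ leads for }h\}\,\psi(z,t^h,h)\,Q^0_z(dh)=\E\int e^{f_S(h)}\,\psi(S,T,h)\,Q^0_S(dh).
\end{equation}
The points with $h$-time at most $r$ form a set of intensity $rM(h)$, which $\Pi$ misses with probability $e^{-rM(h)}$. By the Mecke formula and Tonelli's theorem, the left-hand side of \eqref{eq:identity} equals
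\[
\int P^n(dz)\int Q^0_z(dh)\int\one\{t^h_1<\dots<t^h_n\}\,e^{-M(h)t^h_n}\,\psi(z,t^h,h)\,du .
\]
For fixed $z$ and $h$, substitute $t_i=M(h)\,u_ie^{\lambda\ell(h,z_i)}$. Then
\[
du=M(h)^{-n}e^{-\lambda\sum_i\ell(h,z_i)}\,dt=e^{f_z(h)}\,dt .
\]
By scale invariance of $\psi$, the inner integral becomes $e^{f_z(h)}\int_{t_1<\dots<t_n}e^{-t_n}\psi(z,t,h)\,dt$. Since $e^{-t_n}$ is the density of $T$, this proves \eqref{eq:identity}. Taking $\psi=1$ gives (i).

\emph{Step 2: the sample sees all fixed points.} Suppose that $p$ leads for $h$ and that $t^h_n\ge e^{2\lambda}t^h_k$. Compute $I(h,\cdot)$ and $\tau(h)$ from the examples $z$ and the times $t^h$. The new times in the definition of $I(h,g)$ are then exactly the $g$-times of the points of $p$.

For any $g$, the first $k$ points of $p$ have $g$-time at most $e^\lambda t^h_k\le e^{-\lambda}t^h_n$. Every point outside $p$ has $g$-time greater than $e^{-\lambda}t^h_n$. Hence, if $p'$ leads for $g$, the first $k$ entries of $p'$ belong to $p$, and they are $p_{I(h,g)}$.

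Now group the terms of $N(\Pi)$ by the first $k$ entries of the tuple, which are all that the kernel depends on. As $p'$ ranges over the tuples that begin with $p_I$, the sets $\{g:p'\text{ leads for }g\}$ are disjoint subsets of $\{g:I(h,g)=I\}$. Therefore
\begin{equation}\label{eq:local}
N(\Pi)\le\tau(h).
\end{equation}

\emph{Step 3: conclusion.} The function $\psi$ equal to $1/\tau$ on $G$ and to $0$ elsewhere is scale invariant. Insert it into \eqref{eq:identity}. When $N(\Pi)=0$, the sum on the left is zero. Otherwise, \eqref{eq:local} shows that it integrates a function bounded by $1/N(\Pi)$ against a measure of total mass $N(\Pi)$, so it is at most one. This proves (ii). Part (iii) follows from Markov's inequality and the change of measure inequality applied to $f_S-\log\tau$. This function is bounded below, because $\tau$ is at most the number of tuples $I$.
\end{proof}

Combining (iii) with \eqref{eq:hoeffding} gives \eqref{eq:main}. Part (ii) also gives a pointwise bound. For a single draw $h\sim Q^0_S$, with probability $1-\delta$, either $G$ fails or $f_S(h)\le\log\tau(h)+\log(1/\delta)$.

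Our second theorem bounds the trace. Let $G'=\{T_n\le\frac34T_{2n+1}\}$. This event fails with probability at most $e^{-n/4}$ (Lemma~\ref{lem:clock}).

\begin{theorem}[The trace competes with oracle priors]\label{thm:oracle}
Let $\alpha>1$ and $\beta=\alpha/(\alpha-1)$. For any $P$, any $\lambda>0$, any kernel $Q^0$ and any oracle prior $\pi$,
\begin{equation}\label{eq:tracemoment}
\beta\log\E\bigl[\one_{G\cap G'}\,Q^0_S[\tau^{1/\beta}]\bigr]\le2D_\alpha(\pi)+\frac{4\lambda^2n}{\alpha-1}.
\end{equation}
Consequently, with probability at least $1-\delta$, either $G\cap G'$ fails or every $Q$ satisfies
\[
Q[\log\tau]\le\beta\KL(Q\Vert Q^0_S)+2D_\alpha(\pi)+\frac{4\lambda^2n}{\alpha-1}+\beta\log\frac1\delta .
\]
\end{theorem}

The proof uses H\"older's inequality twice. One application undoes the tilt from $h$ to $g$, which is mild for any fixed pair. The other replaces a hypothesis drawn from $\pi$ by one drawn from $Q^0_S$.

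\begin{proof}
Write $D=D_\alpha(\pi)\ge0$ and assume that it is finite.

\emph{Step 1: a representation.} Let $W_1,\dots,W_{2n}$ be i.i.d.\ from $P$, and let $V_1,\dots,V_{2n}$ be independent uniform variables on $(0,1)$. Sort the pairs $(W_j,V_j)$ by their second coordinate. The result has the law of $(Z_i,T_i/T_{2n+1})_{i\le2n}$. Since $\tau$ and $G$ are scale invariant, we may take the sorted pairs to be $(Z_i,T_i)$, and then $G'=\{T_n\le3/4\}$. By permutation invariance, $\pi$ is a function of $W$ alone.

For an ordered $k$-tuple $J$ of distinct indices in $\{1,\dots,2n\}$, let $r_J=dQ^0_{W_J}/d\pi$. This density exists almost surely, by exchangeability and because $D<\infty$. For $v\in(0,\infty)^{2n}$, let $J(v)$ list the indices of the $k$ smallest coordinates in increasing order. Then
\begin{equation}\label{eq:renyi}
\bigl(\E\,\pi[r_{J(V)}^\alpha]\bigr)^{1/\alpha}=e^{D/\beta}.
\end{equation}

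Put $q=\frac34e^{-\lambda}$. Define $F(v,g)=r_{J(v)}(g)$ if at least $k$ coordinates of $v$ are at most $q$, and $F(v,g)=0$ otherwise. This depends on $v$ only through its \emph{censored} version, in which all coordinates above $q$ are replaced by $\infty$.

Let $V^{h,g}_j=V_je^{\lambda(\ell(g,W_j)-\ell(h,W_j))}$. On $G\cap G'$, the $k$ smallest coordinates of $V^{h,g}$ are at most $e^\lambda T_k\le e^{-\lambda}T_n\le q$. They do not belong to ghost examples, whose coordinates exceed $e^{-\lambda}T_n$. For fixed $W$, $h$ and $g$, ties have probability zero. So \eqref{eq:trace} gives
\begin{equation}\label{eq:tauF}
\E\bigl[\one_{G\cap G'}\,\pi[\tau]\bigr]\le\E\iint F(V^{h,g},g)\,\pi(dg)\,\pi(dh).
\end{equation}

\emph{Step 2: the cost of a fixed tilt.} Let $|\vartheta|\le\lambda$. The censored version of $V_je^\vartheta$ has density $e^{-\vartheta}$ on $(0,q]$ and an atom of mass $1-qe^{-\vartheta}\ge1/4$ at $\infty$. Its likelihood ratio $\Lambda_j$ with respect to the case $\vartheta=0$ takes the two values $e^{-\vartheta}$ and $(1-qe^{-\vartheta})/(1-q)$. Their logarithms differ by
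\[
\Bigl|\log\frac{e^\vartheta-q}{1-q}\Bigr|=\Bigl|\int_0^\vartheta\frac{dx}{1-qe^{-x}}\Bigr|\le4\lambda .
\]
The function $x\mapsto\log\E\Lambda_j^x$ vanishes at $0$ and $1$. Its second derivative is a variance of $\log\Lambda_j$, so it is at most $4\lambda^2$. Thus $\log\E\Lambda_j^x-2\lambda^2x(x-1)$ is concave with zeros at $0$ and $1$, and is nonpositive at $x=\beta$.

Given $W$, $h$ and $g$, the $2n$ coordinates are independent. The likelihood ratio $\Lambda$ of the censored $V^{h,g}$ with respect to the censored $V$ therefore satisfies
\[
\E[\Lambda^\beta\mid W]^{1/\beta}\le e^{4(\beta-1)\lambda^2n}=e^{A},\qquad A=\frac{4\lambda^2n}{\alpha-1}.
\]

\emph{Step 3: conclusion.} The right-hand side of \eqref{eq:tauF} equals $\E\iint\Lambda\,F(V,g)\,\pi(dg)\,\pi(dh)$. Since $F(V,g)\le r_{J(V)}(g)$, H\"older's inequality and \eqref{eq:renyi} bound it by $e^{A+D/\beta}$. A second application of H\"older's inequality gives
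\[
\E\bigl[\one_{G\cap G'}Q^0_S[\tau^{1/\beta}]\bigr]
=\E\bigl[\one_{G\cap G'}\,\pi[r_{J(V)}\tau^{1/\beta}]\bigr]
\le e^{D/\beta}\bigl(e^{A+D/\beta}\bigr)^{1/\beta}.
\]
As $\beta>1$, this proves \eqref{eq:tracemoment}. The last claim follows from Markov's inequality and the change of measure inequality applied to $\beta^{-1}\log\tau$.
\end{proof}

\section{Additional discussion and related literature}

The starting point of this work is the reduction to $\xi(Q^0)$ by \citet{rivasplata}. The most general control of this moment that we know is that of \citet{maurer}, which requires the log-density of the kernel to concentrate. \citet{lampert} extend the privately learned priors of \citet{dziugaite18} to approximate and R\'enyi differential privacy. These results need no spare examples, and for the kernels they cover their constants can be better than ours. We know of no earlier observable price for an arbitrary kernel that is comparable to the oracle bounds of \citet{esposito} and \citet{viallard}.

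The idea of paying only for hypotheses that could plausibly have been selected goes back to the self-bounding algorithms of \citet{freund}, and was developed in general by \citet{zrnic}. Those methods take a union over all outputs that are compatible with a confidence region. The trace tests each hypothesis against one tilted sample and weights it by the kernel, which is what makes Theorem~\ref{thm:oracle} possible. Certifying an output by inspecting nearby data sets is also the principle of propose-test-release \citep{dwork}. \citet{gastpar} show that some learners admit no tight generalization bound, and our lower bound is in the spirit of their construction from nearly orthogonal functions.

The coupling of many distributions through one Poisson process is due to \citet{maddison} and \citet{li}. Here it is applied to tilts of the data distribution indexed by hypotheses. The determinant in Theorem~\ref{thm:linear} is analogous to the one in the anticipative change of variables of \citet{ramer}. Single-fit corrections of the training loss in high dimension have been analysed under assumptions on the data distribution, for instance by \citet{rad} and \citet{park}. In \eqref{eq:tic} such assumptions are replaced by an observable event, at the cost of randomly down-weighting some examples.

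Several questions remain open. Theorem~\ref{thm:oracle} covers every R\'enyi order above one, but its constants diverge as $\alpha\to1$, so it does not cover Shannon information. The lower bound matches the term $K/m$ only when $K$ is of order $\log(1/\delta)$. We have no efficient way to compute the trace of a general kernel. Finally, all our results use independent examples.

\begin{thebibliography}{99}\small
\bibitem[Ambroladze et al.(2007)]{ambroladze} A.~Ambroladze, E.~Parrado-Hern\'andez and J.~Shawe-Taylor. Tighter PAC-Bayes bounds. \emph{Advances in Neural Information Processing Systems 19}, 2007.
\bibitem[Awasthi et al.(2020)]{awasthi} P.~Awasthi, S.~Kale, S.~Karp and M.~Mohri. PAC-Bayes learning bounds for sample-dependent priors. \emph{NeurIPS}, 2020.
\bibitem[Bahadur and Savage(1956)]{bahadur} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 1956.
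\bibitem[Catoni(2007)]{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes, 2007.
\bibitem[Dwork and Lei(2009)]{dwork} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem[Dziugaite and Roy(2018)]{dziugaite18} G.~K. Dziugaite and D.~M. Roy. Data-dependent PAC-Bayes priors via differential privacy. \emph{NeurIPS}, 2018.
\bibitem[Dziugaite et al.(2021)]{dziugaite21} G.~K. Dziugaite, K.~Hsu, W.~Gharbieh, G.~Arpino and D.~M. Roy. On the role of data in PAC-Bayes bounds. \emph{AISTATS}, 2021.
\bibitem[Esposito et al.(2021)]{esposito} A.~R. Esposito, M.~Gastpar and I.~Issa. Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage. \emph{IEEE Trans. Inform. Theory}, 2021.
\bibitem[Evans and Gariepy(1992)]{evans} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
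\bibitem[Freund(1998)]{freund} Y.~Freund. Self bounding learning algorithms. \emph{COLT}, 1998.
\bibitem[Gastpar et al.(2024)]{gastpar} M.~Gastpar, I.~Nachum, J.~Shafer and T.~Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.
\bibitem[Lampert et al.(2026)]{lampert} C.~H. Lampert, M.~Cairney-Leeming and H.~Zakerinia. From privacy to generalization: linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.
\bibitem[Last and Penrose(2017)]{last} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[Lever et al.(2013)]{lever} G.~Lever, F.~Laviolette and J.~Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. \emph{Theoret. Comput. Sci.}, 2013.
\bibitem[Li and El Gamal(2018)]{li} C.~T. Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory}, 2018.
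\bibitem[Maddison et al.(2014)]{maddison} C.~J. Maddison, D.~Tarlow and T.~Minka. A* sampling. \emph{NeurIPS}, 2014.
\bibitem[Maurer(2024)]{maurer} A.~Maurer. Generalization of Hamiltonian algorithms. arXiv:2405.14469, 2024.
\bibitem[Park and Lee(2026)]{park} S.~Park and E.~R. Lee. Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395, 2026.
\bibitem[P\'erez-Ortiz et al.(2021)]{perez} M.~P\'erez-Ortiz, O.~Rivasplata, J.~Shawe-Taylor and C.~Szepesv\'ari. Tighter risk certificates for neural networks. \emph{JMLR}, 2021.
\bibitem[Rahnama Rad and Maleki(2020)]{rad} K.~Rahnama Rad and A.~Maleki. A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{J. R. Stat. Soc. B}, 2020.
\bibitem[Ramer(1974)]{ramer} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{J. Funct. Anal.}, 1974.
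\bibitem[Rivasplata et al.(2020)]{rivasplata} O.~Rivasplata, I.~Kuzborskij, C.~Szepesv\'ari and J.~Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. \emph{NeurIPS}, 2020.
\bibitem[Steinke and Zakynthinou(2020)]{steinke} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
\bibitem[Takeuchi(1976)]{takeuchi} K.~Takeuchi. Distribution of information statistics and a criterion of model fitting (in Japanese). \emph{Suri-Kagaku}, 1976.
\bibitem[Viallard et al.(2021)]{viallard} P.~Viallard, P.~Germain, A.~Habrard and E.~Morvant. A general framework for the practical disintegration of PAC-Bayesian bounds. arXiv:2102.08649, 2021.
\bibitem[Xu and Raginsky(2017)]{xu} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\bibitem[Zrnic and Fithian(2022)]{zrnic} T.~Zrnic and W.~Fithian. Locally simultaneous inference. arXiv:2212.09009, 2022.
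\end{thebibliography}

\appendix

\section{Standard facts}\label{app:facts}

\paragraph{Poisson processes \citep{last}.}
The vector $(T_1,\dots,T_n)$ has density $e^{-t_n}$ on the cone $\{0<t_1<\dots<t_n\}$. The ratios $(T_i/T_{j+1})_{i\le j}$ are distributed as the order statistics of $j$ independent uniform variables. For a Poisson process $\Pi$ with $\sigma$-finite intensity $\eta$ and a measurable $F\ge0$, the multivariate Mecke formula states that
\[
\E\sum_pF(p,\Pi\setminus p)=\int\E F(p,\Pi)\,\eta^n(dp),
\]
where the sum is over ordered $n$-tuples of distinct points of $\Pi$.

\paragraph{Change of measure.}
If $\KL(Q\Vert Q')<\infty$ and $F$ is measurable and bounded on one side, then $Q[F]\le\KL(Q\Vert Q')+\log Q'[e^F]$.

\paragraph{Area formula \citep{evans}.}
If $O\subset\R^n$ is open, $\Psi:O\to\R^n$ is locally Lipschitz and $F\ge0$ is measurable, then
\[
\int_OF(t)\,|\det D\Psi(t)|\,dt=\int\sum_{t\in\Psi^{-1}(u)}F(t)\,du .
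\]

\begin{lemma}\label{lem:clock}
If $a>0$ and $m\ge2an$, then $\PP(T_n<e^aT_k)\le e^{-m/6}$. Also, $\PP(T_n>\frac34T_{2n+1})\le e^{-n/4}$.
\end{lemma}
\begin{proof}
Let $U$ count how many of $n-1$ independent uniform variables exceed $e^{-a}$, so that $\E U\le an\le m/2$. The first probability equals $\PP(U\ge m)\le2^{-m}\E2^U\le2^{-m}e^{m/2}\le e^{-m/6}$. The second is the probability that a binomial variable with parameters $2n$ and $3/4$ is below $n$. Hoeffding's inequality bounds it by $e^{-n/4}$.
\end{proof}

\section{Proof of the bound that competes with oracle priors}

For $j\ge1$ let $\lambda_j=\min\{2^j/\sqrt n,\ m/(4n)\}$, and let $\tau_j$ be the trace for $\lambda=\lambda_j$. On the event $G^*=\{T_n\ge e^{m/(2n)}T_k\}$, and for $Q$ with $\KL(Q\Vert Q^0_S)<\infty$, define
\[
\Cert(Q)=\inf_{j\ge1}\Bigl\{\frac{\lambda_j}8+\frac{\KL(Q\Vert Q^0_S)+Q[\log\tau_j]+\log(2^j/\delta)}{\lambda_jn}\Bigr\}.
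\]
In all other cases set $\Cert(Q)=\infty$.

\begin{corollary}\label{cor:cert}
Let $0<\delta\le1/e$. For any $P$ and any kernel $Q^0$, the following hold.
\begin{itemize}
\item[(i)] With probability at least $1-\delta$, every $Q$ satisfies $Q[L]\le Q[\hL_S]+\Cert(Q)$.
\item[(ii)] For any oracle prior $\pi$, with probability at least $1-\delta-2e^{-m/6}$, every $Q$ satisfies \eqref{eq:oracle}.
\end{itemize}
\end{corollary}
\begin{proof}
The event $G^*$ implies $G$ for every $\lambda_j$. Applying \eqref{eq:main} with confidence parameters $2^{-j}\delta$ and taking a union bound proves (i).

For (ii), apply Theorem~\ref{thm:oracle} with $\alpha=\beta=2$ and the same confidence parameters. By Lemma~\ref{lem:clock}, $G^*\cap G'$ fails with probability at most $2e^{-m/6}$. So with the stated probability, for all $j$ and $Q$,
\[
\Cert(Q)\le\frac{33}8\lambda_j+\frac{3(K+j\log2)}{\lambda_jn}.
\]
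We may assume that $K$ is finite, and we have $K\ge1$. Choose $j\ge1$ with $\sqrt K\le2^j\le2\sqrt K$. Then $j\log2\le K$, $\lambda_j\le2\sqrt{K/n}$ and $1/(\lambda_jn)\le1/\sqrt{Kn}+4/m$. The right-hand side is therefore at most $(33/4+6)\sqrt{K/n}+24K/m$.
\end{proof}

\section{Proof of the lower bound}

\begin{proposition}\label{prop:lower}
Let $k\ge1$, $m\ge0$, $n=k+m$, and let $t,\delta\in(0,1)$ satisfy $(1-t)^m>16\delta$. There are finite spaces $\cZ$ and $\cH$, a zero-one loss, a deterministic learner $\mathcal A$ that uses the first $k$ examples, and distributions $P_1,\dots,P_r$ with the following properties.
\begin{itemize}
\item[(i)] Under each $P_j$, almost surely $L(\mathcal A(S))=\hL_S(\mathcal A(S))=0$. Moreover, some $\pi$ that depends only on $j$ has $D_\alpha(\pi)=\log2$ for all $\alpha>1$.
\item[(ii)] Let $U$ be any function of $S$ and of independent randomness such that $\PP(L(\mathcal A(S))>U)\le\delta$ under every distribution on $\cZ$. Then $\PP(U\ge t)>1/2$ under some $P_j$.
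\end{itemize}
\end{proposition}

For $\delta<1/16$ and $m\ge1$, the condition holds with $t=\frac12\min\{1,\frac1m\log\frac1{16\delta}\}$. For $\delta<1/16$ and $m=0$, it holds for every $t<1$.

\begin{proof}
Let $r=\lfloor\frac14(1-t)^{-k}\rfloor+1$, $\cZ=\{0,1\}^r$ and $\cH=\{0,1,\dots,r\}$. Put $\ell(0,z)=0$, and let $\ell(j,z)$ be the $j$th coordinate of $z$ for $j\ge1$. The learner returns $j$ if $j$ is the only coordinate that vanishes on all of its $k$ examples. If there is no such unique coordinate, it returns $0$.

Under $P_0$, let the coordinates be independent Bernoulli variables with mean $t$. Let $P_j$ be $P_0$ conditioned on coordinate $j$ being zero. Under $P_j$ the output lies in $\{0,j\}$, so (i) holds with $\pi$ uniform on this pair. The output differs from $j$ with probability at most $(r-1)(1-t)^k\le1/4$.

Suppose that (ii) fails. Then the event $E_j=\{\mathcal A(S)=j,\ U<t\}$ has probability at least $1/4$ under $P_j$, for every $j\ge1$. Since $P_0^n\ge(1-t)^nP_j^n$, it has probability at least $(1-t)^n/4$ under $P_0$. The events $E_j$ are disjoint, and under $P_0$ each of them implies $L(\mathcal A(S))=t>U$. Hence
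\[
\delta\ge\frac{r(1-t)^n}4\ge\frac{(1-t)^m}{16}>\delta,
\]
which is a contradiction.
\end{proof}

\section{Proof of the bound for linear prediction}

We use the notation of Section~\ref{s:linear}. By Lemma~\ref{lem:clock}, the first condition in $\cE$ fails with probability at most $e^{-m/6}$ when $m\ge2\sigma n$.

\begin{theorem}\label{thm:linear}
Let $Q^0_S$ be the law of $\hat h+\omega$ given $S$ and $T$, where $\omega$ is independent and has any fixed distribution on $\R^d$. For any $P$ and any $\lambda,\rho,\mu>0$, the determinant $\det(I-\lambda\Gamma(h))$ is positive on $\cE$ for all $h$, and
\begin{equation}\label{eq:detmoment}
\E\Bigl[\one_\cE\,Q^0_S\bigl[e^{f_S}\det(I-\lambda\Gamma)\bigr]\Bigr]\le1 .
\end{equation}
Consequently, with probability at least $1-\delta$, either $\cE$ fails or every $Q$ satisfies
\[
\Bigl|Q[L]-Q[\hL_S]-\frac{Q[\tr\Gamma]}n\Bigr|\le\frac\lambda8+\frac{\lambda\nu^2d}n+\frac{\KL(Q\Vert Q^0_S)+\log(2/\delta)}{\lambda n}.
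\]
\end{theorem}

Inequality \eqref{eq:tic} is the case $\omega=0$ and $Q=Q^0_S$. We first record the properties of the weights.

\begin{lemma}\label{lem:weights}
Let $w$ be the weights for increasing times $t_1<\dots<t_n$.
\begin{itemize}
\item[(i)] If $\log t_i\le\log t_k-\rho$, then $w_i=1$. If $\log t_i\ge\log t_k+\rho$, then $w_i=0$.
\item[(ii)] The vector $w$ is the Euclidean projection of $-\rho^{-1}\log t$ onto $\{w\in[0,1]^n:\sum_iw_i=k\}$. This does not require the times to be ordered.
\item[(iii)] For almost every $t$, the derivative of $w$ with respect to $\log t$ is $-\rho^{-1}E_R$. Here $E_R$ is the orthogonal projection onto the vectors that are supported on $R$ and sum to zero.
\end{itemize}
\end{lemma}
\begin{proof}
The weights are nonincreasing, at most one, and sum to $k$. So $w_k>0$ and $\theta>\log t_k$, which gives the first half of (i). If $\log t_i\ge\log t_k+\rho$ and $w_i>0$, then $\theta>\log t_k+\rho$. In that case $w_1=\dots=w_k=1$ and the sum exceeds $k$, which is impossible.

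The formula defining $w$ is the optimality condition for the projection, which gives (ii). Projection onto a polytope is piecewise affine. Almost everywhere, its derivative is the orthogonal projection onto the direction space of the smallest face containing the image. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Step 1: the spectrum of $\Gamma$.} Let $\mathbf A$ and $\mathbf V$ be the $n\times d$ matrices with rows $a_i^\top$ and $\nabla\ell(h,Z_i)^\top$. Then $\Gamma(h)=\rho^{-1}H^{-1}\mathbf A^\top E_R\mathbf V$, which is similar to $\rho^{-1}H^{-1/2}\mathbf A^\top E_R\mathbf VH^{-1/2}$. Lemma~\ref{lem:weights}(i) gives $R\subset B$ and $H\succeq H_0$, so the latter matrix has operator norm at most $\nu$.

On $\cE$, every eigenvalue $\zeta$ of $\lambda\Gamma(h)$ therefore satisfies $|\zeta|\le\lambda\nu\le1/2$. It follows that the determinant is positive. Since $|\log(1-\zeta)+\zeta|\le|\zeta|^2$ for such $\zeta$, we also have
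\begin{equation}\label{eq:logdet}
-\log\det(I-\lambda\Gamma(h))\le\lambda\tr\Gamma(h)+\lambda^2\nu^2d .
\end{equation}

\emph{Step 2: change of variables.} It suffices to prove \eqref{eq:detmoment} for a fixed $\omega$ and then integrate. Replace $\ell(h,z)$ by $\ell(h+\omega,z)$. This leaves $\hat h$ and $\cE$ unchanged. It also preserves the only properties of $\ell$ used in Steps 2 and 3: it is $C^1$ in $h$, takes values in $[0,1]$, and satisfies $|\ell(g,z)-\ell(h,z)|\le b|(g-h)^\top x|$. So we may take $\omega=0$.

Fix the examples $z$ and regard $\hat h=\hat h(z,t)$ as a function on the cone of increasing times. By the implicit function theorem, $\hat h$ is $C^1$ in $w$, with derivative $-H^{-1}\mathbf A^\top$. The map
\[
\Psi(t)_i=t_i\,e^{-\lambda\ell(\hat h(z,t),z_i)}
\]
is therefore locally Lipschitz. In logarithmic coordinates its derivative is almost everywhere $I_n-\lambda\rho^{-1}\mathbf VH^{-1}\mathbf A^\top E_R$, by Lemma~\ref{lem:weights}(iii). Sylvester's determinant identity gives
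\[
\det D\Psi(t)=e^{-\lambda n\hL_z(\hat h)}\det(I-\lambda\Gamma(\hat h)).
\]
The quantities $\hat h$, $\Gamma$ and $\one_\cE$ are constant along rays of the cone. Rescaling each ray by the factor $M(\hat h)$ shows that the left-hand side of \eqref{eq:detmoment} equals
\[
\int P^n(dz)\int\one_\cE(z,t)\,e^{-M(\hat h(z,t))\,t_n}\,|\det D\Psi(t)|\,dt .
\]

The preimages of $u$ under $\Psi$ correspond bijectively to those $h$ for which $t^h=(u_ie^{\lambda\ell(h,z_i)})_{i\le n}$ is increasing and $\hat h(z,t^h)=h$. Also, $e^{-M(h)t^h_n}$ is the probability that $\Pi$ has no point with $h$-time at most $t^h_n$. The area formula, followed by the Mecke formula, turns the last display into
\[
\E\,\#\bigl\{(p,h):\ p\text{ leads for }h,\ \ \hat h(z,t^h)=h,\ \ (z,t^h)\in\cE\bigr\}.
\]

\emph{Step 3: there is at most one such pair.} Let $(p,h)$ and $(p',g)$ be two such pairs. The symbols $w$, $B$, $C$, $c_i'$, $H_0$, $\Sigma_B$ and $\nu$ refer to the first one, and $x_i$ denotes the input of the $i$th point of $p$.

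By $\cE$ and Lemma~\ref{lem:weights}(i), the last point of $p'$ has weight zero. The formula for the weights of $p'$, as a function of $g$-time, therefore assigns zero to all later points of $\Pi$. We use this formula to extend these weights to all of $\Pi$.

The $g$-time and the $h$-time of any point differ by a factor of at most $e^\lambda$. The same is then true of the $k$th smallest $g$-time and the $k$th smallest $h$-time. Since $\sigma=\rho+2\lambda$, Lemma~\ref{lem:weights}(i) shows that the extended weights equal one on $C$, and equal zero at every point with $h$-time at least $e^\sigma t^h_k$. By $\cE$, the latter points include all those outside $p$.

So the weights of the second pair form a vector $w'$ indexed by $p$, and $w'=w$ outside $B$. By Lemma~\ref{lem:weights}(ii), $w$ and $w'$ are projections onto the same convex set of two vectors that differ by $-\lambda\Delta/\rho$, where $\Delta_i=\ell(g,z_i)-\ell(h,z_i)$. Projections are firmly nonexpansive, so $\|w'-w\|^2\le-(\lambda/\rho)\langle w'-w,\Delta\rangle$. With $v=g-h$ and $\|v\|_\Sigma^2=v^\top\Sigma v$, this gives
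\[
\|w'-w\|\le\frac\lambda\rho\Bigl(\sum_{i\in B}\Delta_i^2\Bigr)^{1/2}\le\frac{\lambda b}\rho\|v\|_{\Sigma_B}.
\]
Let $\Phi_w$ be the training objective with weights $w$. We have $\nabla\Phi_w(h)=0$ and $\nabla\Phi_{w'}(g)=0$, and the Hessian of $\Phi_{w'}$ dominates $H_0$ everywhere. Therefore
\begin{align*}
\|v\|_{H_0}^2&\le\langle\nabla\Phi_{w'}(g)-\nabla\Phi_{w'}(h),v\rangle=-\sum_{i\in B}(w_i'-w_i)\,c_i'\,x_i^\top v\\
&\le\frac{\lambda b}\rho\max_{i\in B}|c_i'|\ \|v\|_{\Sigma_B}^2\le\lambda\nu\|v\|_{H_0}^2 .
\end{align*}
Since $\lambda\nu\le1/2$ and $H_0\succ0$, we get $g=h$, and then $p'=p$. This proves \eqref{eq:detmoment}.

\emph{Step 4: conclusion.} Apply Markov's inequality to \eqref{eq:detmoment} with confidence parameter $\delta/2$, and then the change of measure inequality. Together with \eqref{eq:hoeffding} and \eqref{eq:logdet}, this gives the upper bound on $Q[L]-Q[\hL_S]-Q[\tr\Gamma]/n$. Replacing $\ell$ by $1-\ell$ changes the sign of the gap and of $\Gamma$, and leaves $\hat h$, $\nu$ and $\cE$ unchanged. This gives the lower bound, and a union bound completes the proof.
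\end{proof}

\end{document}
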